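\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Element-Wise Normalized Gradient Flows Generically Reach Local Minimizers in a Fixed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flows with element-wise normalization, such as GenFlow, are designed to pass saddle points quickly and to settle within a time independent of the initial condition. Whether they settle at a local minimizer has remained open. Existing evasion bounds assume that the trajectory does not converge to the saddle point, and the usual avoidance theorems do not apply because trajectories can merge and branch. We answer this question for objectives that satisfy a growth condition at infinity. For a generic objective of class $C^2$ or $C^3$, almost every initial condition has a unique GenFlow solution, and this solution reaches a strict local minimizer in a fixed time. The same holds with probability one after an explicit, arbitrarily small random perturbation of any $C^4$ objective. The result covers all dimensions and all admissible exponents, and the dynamics contain no noise. Genericity cannot be dropped: we construct smooth objectives, with only non-degenerate critical points, on which every trajectory starting outside an arbitrarily thin slab reaches a saddle point. We also prove a Lipschitz stable manifold theorem for every continuous, strongly monotone normalization, which includes the momentum variant of GenFlow.
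\end{abstract}

\section{Introduction}
This paper concerns first-order methods for the problem
\begin{equation}
\min_{x\in\bR^n} f(x),
\end{equation}
in which $f$ is smooth but may have many local minimizers and saddle points. The basic guarantee in this setting is that gradient descent converges to a non-degenerate saddle point only from a null set of initial conditions \cite{lee16,lee19}. This guarantee is asymptotic, and the time spent near saddle points can be very long \cite{du}.

Normalizing the gradient addresses the delay. Normalized flows can converge in finite time \cite{cortes}, and even in a \emph{fixed} time, meaning a time that is bounded over all initial conditions \cite{polyakov,garg}. If the whole gradient is multiplied by one positive scalar, the paths are those of the gradient flow, and saddle avoidance is inherited \cite{murray}. Practical optimizers such as Adam \cite{adam} instead rescale each coordinate separately. With this motivation, Baranwal, Budhraja, Raj and Hota \cite{genflow} introduced \emph{GenFlow},
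\begin{equation}\label{eq:flow}
\dot x_i=-\varphi(\nabla_i f(x)),\qquad \varphi(s)=\sgn(s)\big(|s|^a+|s|^b\big),
\end{equation}
where $a=\frac1{p-1}$ and $b=\frac1{q-1}$ with $p>2$ and $1<q<2$. Thus $0<a<1<b$. They proved fixed-time convergence under the Polyak-{\L}ojasiewicz (PL) inequality, and gave a bound on the time spent near a non-degenerate saddle point. That bound is conditional, since it concerns trajectories that do not converge to the saddle point. For the claim that such trajectories are typical, \cite{genflow} refers to \cite{lee16}.

The argument of \cite{lee16} does not apply to \eqref{eq:flow}. It has two steps, as do its recent extensions \cite{musat}. First, linearization shows that the local stable set is null. Second, preimages of null sets under the dynamics are shown to be null. GenFlow has no linearization at a critical point. Its vector field also fails to be Lipschitz along the hypersurfaces $\nabla_i f=0$, far from any critical point. There, an open set of trajectories can merge into one curve, and one trajectory can branch into many.

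\subsection{Statement of Contributions}
We determine in what sense GenFlow avoids saddle points.
\begin{enumerate}
\item {\bf Stable manifolds without linearization:} For any continuous, strongly monotone normalization, the local stable set of a non-degenerate saddle point is a Lipschitz graph of the classical dimension (Theorem~\ref{thm:local}). This covers GenFlow and its momentum variant.

\item {\bf Failure of unconditional avoidance:} For all $p$, $q$ and $n\ge2$, there is a smooth objective with non-degenerate critical points on which all trajectories starting outside a thin slab reach a saddle point (Theorem~\ref{thm:trap}).

\item {\bf Generic fixed-time convergence to local minimizers:} Our main result is that, for generic objectives and for randomly perturbed ones, almost every initial condition has a unique solution, which reaches a strict local minimizer in a fixed time (Theorem~\ref{thm:main}). The initial distribution may be prescribed arbitrarily. A corresponding statement holds for Euler discretizations with small steps (Corollary~\ref{cor:euler}).
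\end{enumerate}

To our knowledge, this is the first almost-everywhere avoidance theorem for a non-Lipschitz element-wise flow on general non-convex objectives. The closest results treat scalar normalization \cite{murray}, or nonlinear preconditioners to which the classical stable manifold theorem applies \cite{bodard}. Element-wise power flows have been studied near the saddle points of diagonal linear networks \cite{jacobs}. The fixed-time scheme of \cite{mudrik} evades saddle points by using Hessian eigenvalues and their derivatives.

Several of our tools have precedents. The two-point function in Section~\ref{sec:local} was used to prove uniqueness for convex rate-independent systems \cite{mielke}, and we use it as a cone condition in the spirit of \cite{zgl}. A collapse onto a stable manifold was exhibited in \cite{schaeffer} for gradient descent with an exceptional step size. Our Baire argument follows the scheme of \cite{orlicz}. Comparing a short-time prediction error with the size of a random perturbation, as in Appendix~\ref{app:sing}, is an idea used for stochastic equations in \cite{fournier}.

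\subsection{Technical Preliminaries}
\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms. A null set is a set of Lebesgue measure zero. The function $\varphi$ acts on vectors element-wise, and we put
\[
g=\nabla f,\qquad H=D^2f,\qquad w=H\varphi(g).
\]
Along solutions of \eqref{eq:flow} we then have $\dot g=-w$. For an index set $I$, the vector $x_I$ collects the corresponding coordinates, and $\bR^I$ is the corresponding coordinate subspace. A function is \emph{Morse} if $H$ is invertible at each critical point. A \emph{non-degenerate saddle point} is a critical point at which $H$ is invertible and has a negative eigenvalue. The constant $C$ may change from line to line.

\subsubsection{Background and Preliminary Results}
We require the PL inequality only at infinity.

\begin{assumption}\label{as:growth}
As $\|x\|\to\infty$, we have $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|^2/f(x)>0$.
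\end{assumption}

Let $\cF^k$ be the set of $C^k$ functions satisfying Assumption~\ref{as:growth}, with the metric $\min\{1,\|f-\tilde f\|_{C^k(\bR^n)}\}$. The assumption is preserved on adding a function that is bounded in $C^1$. Hence $\cF^k$ is complete, and its $C^\infty$ elements are dense.

A solution of \eqref{eq:flow} is a $C^1$ curve. Solutions exist by Peano's theorem, and they are global because $f$ is coercive and does not increase along them. The Arzel\`a-Ascoli theorem gives the following \emph{compactness property}. If $f_j\to f$ in $C^1$ on compact sets, then every bounded sequence of solutions for $f_j$ has a subsequence that converges, locally uniformly in time, to a solution for $f$.

\begin{definition}
An initial condition $x_0$ is \emph{successful} for $f$ if \eqref{eq:flow} has exactly one solution with $x(0)=x_0$, and this solution reaches a critical point with $H\succ0$ in finite time.
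\end{definition}

No solution can leave a strict local minimizer. For Morse functions, the next lemma therefore turns success into fixed-time convergence.

\begin{lemma}[Arrival time]\label{lem:time}
Let $f\in\cF^2$ be Morse, with $N$ critical points and set of critical values $\mathcal C$. There is $\mu>0$ with $\|g\|^2\ge\mu\dist(f,\mathcal C)$ on $\bR^n$, and every solution meets a critical point no later than
\begin{equation}\label{eq:T}
T(f)=\frac{4N}{\mu}\left(\frac1{1-a}+\frac{n^{(b-1)/2}}{b-1}\right).
\end{equation}
All functions in some neighborhood of $f$ are Morse, and $N$ and $\mu$ can be taken common to them.
\end{lemma}
\begin{proof}
The critical set is compact and discrete, hence finite. Near a critical point $z$ we have $\|g(x)\|\ge\|x-z\|/C$ and $|f(x)-f(z)|\le C\|x-z\|^2$. This gives the inequality near critical points. It holds at infinity by Assumption~\ref{as:growth}, and elsewhere by compactness. By the inverse function theorem, the critical points and these estimates persist under small $C^2$ perturbations. Along a solution,
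\begin{equation}\label{eq:descent}
-\dot f=g^\top\varphi(g)\ge\|g\|^{1+a}+n^{(1-b)/2}\|g\|^{1+b}.
\end{equation}
Until a critical point is met, we may use $f$ as the variable of integration. The elapsed time is thus at most
\[
2N\int_0^\infty\frac{ds}{(\mu s)^{\frac{1+a}2}+n^{\frac{1-b}2}(\mu s)^{\frac{1+b}2}}\le T(f).\qedhere
\]
\end{proof}

We next classify the points at which a trajectory touches a hypersurface $g_i=0$.

\begin{definition}\label{def:types}
An index $i$ is \emph{tangent} at a non-critical point $z$ if $g_i(z)=w_i(z)=0$. A non-critical point is
\begin{itemize}
\item \emph{regular} if it has no tangent index, or exactly one tangent index $i$ and $H_{ii}>0$;
\item \emph{repelling} if it has exactly one tangent index $i$ and $H_{ii}<0$;
\item \emph{singular} otherwise.
\end{itemize}
\end{definition}
Regularity is an open condition on the pair $(f,z)$, with the local $C^2$ topology for $f$.

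\begin{lemma}[Forward uniqueness]\label{lem:lip}
Let $f\in C^2$ and let $U$ be a closed ball. Suppose that for each index $j$, at least one of $g_j$ and $w_j$ has no zero in $U$, except possibly for one index $i$ with $H_{ii}>0$ on $U$. Then any two solutions that stay in $U$ during $[0,t]$, with $t\le1$, satisfy
\[
\|x(t)-y(t)\|\le C\|x(0)-y(0)\|,
\]
where $C$ depends only on $f$, $U$ and $\varphi$. In particular, solutions are unique for as long as they consist of regular points.
\end{lemma}
\begin{proof}
Put $\xi=x-y$. For $u\ne0$ and $v$ in a bounded set,
\[
|\varphi(u)-\varphi(v)|\le C|u|^{a-1}|u-v|,
\]
as one sees by scaling the term with exponent $a$ to $u=1$. For each non-exceptional $j$ it follows that $|\dot\xi_j|\le C|g_j(x)|^{a-1}\|\xi\|$. Either $|g_j|$ is bounded below, or $g_j(x(\cdot))$ is monotone with speed bounded below. Since $a>0$, in both cases $\int_0^t|g_j(x(s))|^{a-1}ds\le C$. Without an exceptional index, Gr\"onwall's inequality finishes the proof.

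Otherwise, choose $M\ge1$ with $M\min_U H_{ii}\ge\sum_{j\ne i}\max_U|H_{ij}|$, and let $R=\max\{|\xi_i|,M\max_{j\ne i}|\xi_j|\}$. Whenever $|\xi_i|=R$, the mean value theorem gives $\xi_i(g_i(x)-g_i(y))\ge0$, so $\xi_i\dot\xi_i\le0$. Hence $\dot R\le CR\sum_{j\ne i}|g_j(x)|^{a-1}$ almost everywhere, and Gr\"onwall's inequality applies again.
\end{proof}

\section{Stable Manifolds Without Linearization}\label{sec:local}
The local analysis applies to any system
\begin{equation}\label{eq:mono}
\dot z=-A(\nabla E(z)),\qquad z\in\bR^d,
\end{equation}
where $A$ is continuous, $A(0)=0$, and for some $m>0$
\[
(A(u)-A(v))^\top(u-v)\ge m\|u-v\|^2
\]
near the origin. Linear changes of coordinates preserve this class. We may therefore place a non-degenerate saddle point of $E$ at the origin and write $z=(z_+,z_-)\in\bR^{d_+}\times\bR^{d_-}$, with $D^2E(0)=H_0:=\diag(I_{d_+},-I_{d_-})$ and $d_-\ge1$.

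\begin{theorem}[Lipschitz Stable Manifold]\label{thm:local}
Let $E\in C^3$ be as above and let $U$ be a sufficiently small closed ball centered at the origin. Let $W^s$ be the set of initial points of solutions of \eqref{eq:mono} that stay in $U$ forever. Then
\begin{equation}\label{eq:cone}
\|z_--z'_-\|\le\sqrt3\,\|z_+-z'_+\|\quad\text{for all }z,z'\in W^s.
\end{equation}
Thus $W^s$ is a Lipschitz graph, and in particular a null set. The domain of this graph contains a neighborhood of $0$ in $\bR^{d_+}$, and every solution that stays in $U$ converges to $0$.
\end{theorem}
\begin{proof}
Put $\rho=\max_U\|D^3E\|$ and $\bar v=\max_U\|A(\nabla E)\|$. Choose $U$ so small that strong monotonicity holds near $\nabla E(U)$ and
\begin{equation}\label{eq:open}
\max_U\|D^2E-H_0\|<\tfrac12,\qquad \rho\bar v<\tfrac m4.
\end{equation}
For two solutions $z,z'$ in $U$, define $\xi=z-z'$, $\Delta=\nabla E(z)-\nabla E(z')$ and $V=\Delta^\top\xi$. Then $\|\Delta\|\ge\|\xi\|/2$ and
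\begin{equation}\label{eq:V}
\tfrac12\|\xi_+\|^2-\tfrac32\|\xi_-\|^2\le V\le\tfrac32\|\xi_+\|^2-\tfrac12\|\xi_-\|^2.
\end{equation}
By the symmetry of the Hessian,
\begin{align}
\dot V&=2\Delta^\top\dot\xi+\dot z^\top(D^2E(z)\xi-\Delta)\nonumber\\
&\qquad-\dot z'^\top(D^2E(z')\xi-\Delta)\nonumber\\
&\le-2m\|\Delta\|^2+\rho\bar v\|\xi\|^2\le-\tfrac m4\|\xi\|^2.\label{eq:Vdot}
\end{align}
Suppose that both solutions stay in $U$ and $V(0)<0$. Then $\|\xi\|^2\ge\frac23|V(0)|$ at all times, so $V\to-\infty$, which is impossible on $U$. Hence $V(0)\ge0$, and \eqref{eq:cone} follows from \eqref{eq:V}. Taking $z'\equiv0$ in \eqref{eq:Vdot} gives $\int_0^\infty\|z\|^2dt<\infty$. Since $\dot z$ is bounded, $z(t)\to0$.

To construct points of $W^s$, fix $\zeta\in\bR^{d_+}$ and $\tau>0$. For $\lambda\in[0,1]$ and continuous $z:[0,\tau]\to U$, let
\[
\mathcal K_\lambda z(t)=\Big(\zeta-\lambda\!\int_0^t\!A_+(\nabla E(z)),\ \lambda\!\int_t^\tau\!A_-(\nabla E(z))\Big).
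\]
This is a compact homotopy. A fixed point solves $\dot z=-\lambda A(\nabla E(z))$ with $z_+(0)=\zeta$ and $z_-(\tau)=0$. Comparing it with $z'\equiv0$ yields $0\le V(\tau)\le V(0)\le\frac32\|\zeta\|^2$. Therefore $\|z(0)\|\le2\|\zeta\|$ and $\lambda\int_0^\tau\|z\|^2dt\le6\|\zeta\|^2/m$. Since $\frac d{dt}\|z\|^3\le3\lambda\bar v\|z\|^2$, we obtain
\[
\|z(t)\|^3\le8\|\zeta\|^3+18\bar v\|\zeta\|^2/m.
\]
For $\zeta$ small, independently of $\tau$ and $\lambda$, no fixed point touches $\partial U$. As $\mathcal K_0$ is constant, homotopy invariance of the Leray-Schauder degree \cite{deimling} gives a fixed point of $\mathcal K_1$. A subsequential limit as $\tau\to\infty$ is a solution that stays in $U$ and has $z_+(0)=\zeta$.
\end{proof}

\begin{remark}[GenFlow and its momentum variant]
Since $\varphi'\ge a$ away from $0$, Theorem~\ref{thm:local} applies to \eqref{eq:flow}. The momentum variant GenFlow(M) of \cite{genflow} is
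\[
\dot x=-v-\varphi(\nabla f(x)),\qquad \dot v=\nabla f(x)-\varphi(v).
\]
It has the form \eqref{eq:mono} with $E=f(x)+\frac12\|v\|^2$ and $A(g,v)=(\varphi(g)+v,\varphi(v)-g)$. The linear part of $A$ is skew-symmetric, so the theorem applies to it as well.
\end{remark}

\section{Saddle Points That Attract in a Fixed Time}
Theorem~\ref{thm:local} does not extend to a global statement for every objective. In the following construction, fixed-time convergence in one coordinate brings trajectories onto a single curve, and that curve leads to a saddle point.

\begin{theorem}[Failure of Unconditional Avoidance]\label{thm:trap}
Let $n\ge2$, $p>2$, $q\in(1,2)$ and $\delta>0$. There is a $C^\infty$ Morse function satisfying Assumption~\ref{as:growth}, with a saddle point at the origin, such that every solution of \eqref{eq:flow} with $|x_2(0)|\ge\delta$ reaches the origin within a fixed time.
\end{theorem}
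\begin{proof}
We first take $n=2$ and denote the coordinates by $(x,y)$. Let $\chi:\bR\to[0,1]$ be even, equal to $1$ near $0$, supported in $[-\delta/2,\delta/2]$, and such that $\chi$, $\chi^a$ and $\chi^b$ are smooth. The usual cutoff built from $e^{-1/t}$ has these properties. Let $s$ be smooth, odd, positive on $(0,\infty)$, and equal to $y$ outside $\delta/2<|y|<\delta$. Define smooth functions $\theta,\gamma,k$ by $\gamma(0)=k(0)=0$ and
\[
\theta=y\chi(y),\qquad \gamma'=\frac{\varphi(\theta(y))}{\varphi(y)},\qquad k'=s+\theta\gamma'.
\]
Near $0$ we have $\theta=\gamma=y$ and $k=y^2$. With $u=x-\gamma(y)$, set
\[
f(x,y)=\tfrac\lambda2u^2+\theta(y)u+k(y).
\]
By Sard's theorem we can choose $\lambda\in(0,\frac12)$ to be a regular value of $r=\theta\theta'/k'$ on $y\ne0$. The function $r$ does not depend on the choice of $s$. We then take $s$ so small on part of $(\delta/2,\delta)$ that
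\begin{equation}\label{eq:slow}
\int_{\delta/2}^\delta\frac{dy}{\varphi(s(y))}>\int_0^\infty\frac{du}{\varphi(\lambda u)}.
\end{equation}

Write $f=\frac\lambda2(u+\theta/\lambda)^2+e(y)$ with $e=k-\theta^2/(2\lambda)$. For $y\neq0$ we have $e'=k'(1-r/\lambda)$ and $k'\ne0$, while $e''(0)=2-1/\lambda<0$. So $f$ is Morse and the origin is a saddle point. At infinity, $f$ grows quadratically and $\|\nabla f\|$ grows linearly, so Assumption~\ref{as:growth} holds.

Where $|y|\ge\delta/2$, the flow is $\dot u=-\varphi(\lambda u)$, $\dot y=-\varphi(s(y))$. By \eqref{eq:slow}, a solution with $|y(0)|\ge\delta$ has $u=0$ when $|y|$ reaches $\delta/2$. On the curve $u=0$ we have $\nabla f=(\theta,s)$ and $\varphi(\theta)=\gamma'\varphi(s)$. The curve therefore carries a solution with $\dot y=-\varphi(s(y))$. Its points with $y\ne0$ are regular, because $g_2\ne0$ and $H_{11}=\lambda$. By Lemma~\ref{lem:lip}, every solution follows this curve to the origin. The total time is at most $\int_0^\infty dy/\varphi(s(y))<\infty$.

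For $n>2$, add $\frac\lambda2\sum_{j\ge3}x_j^2$. The new coordinates decouple and vanish within the time on the right of \eqref{eq:slow}.
\end{proof}

\begin{remark}[Merging survives perturbation]\label{rem:merge}
One cannot recover the classical argument by perturbing $f$. Let $p>3$, so that $2a<1$, and let $f$ be $C^3$-close to $\frac12(x_1-x_2^2)^2+x_2$ near $0\in\bR^2$. By the inverse function theorem, $(g_1,H_{12})$ has a zero $z$ near $0$. The functions $g_1$ and $s=x_2-z_2$ are local coordinates, $s$ decreases at a rate bounded above and below, and $|H_{12}|\le C(|s|+|g_1|)$. On $|g_1|=s^2$, with $s>0$ small,
\[
\tfrac d{dt}\big(|g_1|-s^2\big)\le-s^{2a}/C+Cs<0.
\]
So, for small $s_0$, all solutions starting in the open set $\{|g_1|<s^2,\ 0<s<s_0\}$ pass through the single point $z$. This happens for an open set of objectives.
\end{remark}

\section{Generic Fixed-Time Convergence to Local Minimizers}
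In view of Remark~\ref{rem:merge}, we fix the initial condition and randomize the objective. Let $\alpha=a/3$. Fix a smooth $\psi\ge0$ that equals $1$ on $[-1,1]^n$ and is supported in $[-2,2]^n$. For each scale $\ell\in\{1,\frac12,\frac14,\dots\}$ and center $c\in\ell\mathbb Z^n$, let $P_{\ell,c}$ be a polynomial of degree at most two on $\bR^n$. All coefficients of all these polynomials are independent and uniform on $[-1,1]$. Given $f_0\in\cF^4$ and $\varepsilon>0$, set
\begin{equation}\label{eq:random}
f(x)=f_0(x)+\varepsilon\sum_{\ell,c}\ell^{3+\alpha}(\psi P_{\ell,c})\Big(\frac{x-c}\ell\Big).
\end{equation}
The perturbation is drawn once, before the flow starts.

At each scale the supports have bounded overlap. The third derivatives of the terms of scale $\ell$ thus change by at most $C\varepsilon\ell^\alpha\min\{1,r/\ell\}$ over a distance $r$. Summing over $\ell$ shows that $\|f-f_0\|_{C^{3,\alpha}}\le C\varepsilon$ for all values of the coefficients.

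Fix $x_0$. All solutions from $x_0$, for all coefficients, stay in one bounded set. Let $t^*$ be the first time at which some solution from $x_0$ is at a point that is not regular. By Lemma~\ref{lem:lip}, all solutions agree with one curve $x(\cdot)$ up to time $t^*$. If $t^*$ is finite, then $x(t^*)$ is critical, repelling or singular.

The compactness property shows that $t^*$ is lower semicontinuous in $x_0$ and the coefficients, with the product topology, and that $x(t)$ is continuous in them where $t<t^*$. It also shows that the existence of a solution satisfying a closed condition is a closed condition. Consequently, all events below are Borel.

Four lemmas exclude every possibility for $x(t^*)$ except a local minimizer. The first is deterministic. Put $S_0=\{g=0\}$ and $S_i=\{g_i=w_i=0\}$ for $1\le i\le n$. For a closed ball $U$, let $N_{U,i}(f)$ be the set of initial points of solutions that reach $S_i$ within unit time without leaving $U$.

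\begin{lemma}\label{lem:null}
Let $f\in\cF^3$. Let $z$ be a repelling point with tangent index $i$, or a non-degenerate saddle point, in which case put $i=0$. Then $z$ is interior to a closed ball $U$, with rational center and radius, such that $N_{U,i}(\tilde f)$ is null for all $\tilde f$ near $f$ in $\cF^3$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:null}.\end{proof}

The second lemma says that a term of \eqref{eq:random} placed just ahead of the trajectory does not influence its past.

\begin{lemma}\label{lem:past}
For each $\eta>0$ there is $K\ge1$ such that the following holds for all sufficiently small $\ell$, all $t\ge0$ and all $c\in\ell\mathbb Z^n$. Let $\Omega(t,\ell,c)$ be the event that $t<t^*$, $\|g(x(t))\|\ge\eta$, and
\[
x(t)+K\ell\,\dot x(t)\in c+[-\ell/2,\ell/2)^n.
\]
On this event, solutions from $x_0$ can visit $c+[-2\ell,2\ell]^n$ only at times in $(t,t+2K\ell)$. Changing $P_{\ell,c}$ alone preserves both the event and the path $x|_{[0,t]}$.
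\end{lemma}
\begin{proof}See Appendix~\ref{app:past}.\end{proof}

The third lemma is the main step. Near a singular point we have no Lipschitz estimate for the flow. However, the coordinates in which the field is not Lipschitz move slowly, so the other coordinates can be predicted over a time $\ell$ with error $O(\ell^{2+a})$. This is smaller than the perturbation of the gradient at that scale, which has size $\ell^{2+\alpha}$. We deduce that the expected number of near encounters with singular points decays geometrically from scale to scale.

\begin{lemma}\label{lem:sing}
The event that $0<t^*<\infty$ and $x(t^*)$ is singular has probability zero.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sing}.\end{proof}

\begin{lemma}\label{lem:kick}
The event that $0<t^*<\infty$ and $x(t^*)$ is a repelling point or a non-degenerate saddle point has probability zero.
\end{lemma}
\begin{proof}See Appendix~\ref{app:kick}.\end{proof}

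\begin{theorem}[Generic Fixed-Time Convergence]\label{thm:main}
Let $n\ge1$, $p>2$ and $q\in(1,2)$, and let $\nu$ be a Borel probability measure on $\bR^n$. Consider the following property of $f$:
\begin{quote}
$(\ast)$ The function $f$ is Morse, and for $\nu$-almost every initial condition, \eqref{eq:flow} has a unique solution, which rests at a strict local minimizer for all $t\ge T(f)$.
\end{quote}
\begin{enumerate}
\item For every $f_0\in\cF^4$ and $\varepsilon>0$, the function \eqref{eq:random} has property $(\ast)$ with probability one.
\item For $k\in\{2,3\}$, the functions with property $(\ast)$ contain a dense $G_\delta$ subset of $\cF^k$.
\end{enumerate}
\end{theorem}

A Gaussian $\nu$ gives the conclusion for Lebesgue-almost every initial condition. A point mass gives it for any prescribed initialization.

\begin{proof}
1) On the cube $c+(-1,1)^n$, with $c\in\mathbb Z^n$, the linear coefficients of $P_{1,c}$ add to $g$ a constant vector with a density. By Sard's theorem, $f$ is almost surely Morse. For the same reason, for fixed $x_0$, almost surely no component of $g(x_0)$ vanishes. Thus $0<t^*\le T(f)$ almost surely, by Lemma~\ref{lem:time}.

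By Lemmas~\ref{lem:sing} and~\ref{lem:kick}, $x(t^*)$ is almost surely a critical point with $H\succ0$. The solution is unique up to $t^*$ and constant afterwards. Fubini's theorem now gives $(\ast)$.

2) For each integer $m\geq1$, let $\mathcal O_m\subset\cF^k\times\bR^n$ consist of the pairs $(f,x_0)$ such that $f$ is Morse, no solution from $x_0$ meets a saddle point, and any two solutions from $x_0$ differ by less than $1/m$ on $[0,m]$.

This set is open. Indeed, let pairs outside $\mathcal O_m$ converge to $(f,x_0)$ with $f$ Morse. By Lemma~\ref{lem:time}, their functions are eventually Morse with a common bound $T$. A solution that meets a saddle point meets one by time $T$, since it cannot leave a minimizer. By the compactness property, there is either a solution for $(f,x_0)$ that meets a saddle point, or a pair of solutions that differ by at least $1/m$ somewhere on $[0,m]$. So $(f,x_0)\notin\mathcal O_m$.

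Let $\mathcal O_m(f)\subset\bR^n$ be the section at $f$. By Fatou's lemma, $f\mapsto\nu(\mathcal O_m(f))$ is lower semicontinuous. The set
\[
\mathcal G_m=\{f\in\cF^k:\nu(\mathcal O_m(f))>1-1/m\}
\]
is therefore open, and it is dense by part 1. By Baire's theorem, $\bigcap_m\mathcal G_m$ is a dense $G_\delta$. For $f$ in this set, the decreasing sets $\mathcal O_m(f)$ have an intersection of full measure. Each point of the intersection is successful, and Lemma~\ref{lem:time} gives $(\ast)$.
\end{proof}

\begin{remark}[Other element-wise flows]
The term $|s|^b$ in $\varphi$ serves only to make $T(f)$ uniform over unbounded sets of initial conditions. Without it, \eqref{eq:flow} is the Powerball flow \cite{powerball}, and the same proof gives Theorem~\ref{thm:main} with a settling time that is uniform on bounded sets. Away from critical points, that flow is a time reparametrization of steepest descent in the $\ell_p$ norm. So, for $2<p<\infty$, the $\ell_p$ steepest descent flow also generically converges to local minimizers.
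\end{remark}

\subsection{Consequence for Euler Discretization}
Uniqueness allows us to pass to the implemented algorithm. The errors $e^k$ below can represent inexact gradients, or the small constant that \cite{genflow} adds to the denominators.

\begin{corollary}\label{cor:euler}
Let $f\in\cF^2$ be Morse and let $x_0$ be successful, with limit $x^*$. For each $r>0$ there is $\delta>0$, depending on $f$, $x_0$ and $r$, such that every sequence
\[
x^{k+1}=x^k-\tau\big(\varphi(\nabla f(x^k))+e^k\big),\qquad x^0=x_0,
\]
with $0<\tau\le\delta$ and $\|e^k\|\le\delta$ satisfies $\|x^k-x^*\|\le r$ for all $k\ge T(f)/\tau$.
\end{corollary}
\begin{proof}
Shrink $r$ so that $H\succ0$ on the closed ball $U$ of radius $r$ about $x^*$. Choose $\beta>0$ so that $D=\{x\in U:f(x)\le f(x^*)+2\beta\}$ lies in the interior of $U$. For small $\delta$, the iteration preserves $D$. Indeed, a step from a point with $f\le f(x^*)+\beta$ raises $f$ by less than $\beta$. At the other points of $D$ the gradient is bounded away from zero, so the step lowers $f$. As $\delta\to0$, the interpolated iterates converge uniformly on $[0,T(f)+1]$ to the solution from $x_0$, by Arzel\`a-Ascoli and uniqueness. Hence $x^k\in D$ for $k=\lceil T(f)/\tau\rceil$.
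\end{proof}

\section{Conclusion and Future Work}
GenFlow always avoids a non-degenerate saddle point of a $C^3$ objective locally, but it can fail to do so globally. For generic objectives the failure disappears, and almost every trajectory is unique and reaches a local minimizer in a fixed time. This holds even though trajectories continue to merge after perturbation.

Three questions remain open here. Lemma~\ref{lem:sing} uses the finite smoothness of \eqref{eq:random}, and we do not prove genericity in $C^k$ for $k\ge4$. For GenFlow(M) we prove only the local theorem, because Lemma~\ref{lem:past} uses the monotonicity of $f$ along trajectories. Finally, the step-size threshold in Corollary~\ref{cor:euler} is not explicit and depends on the initial condition.

\appendices
\section{Proof of Lemma~\ref{lem:null}}\label{app:null}
Let $z$ be a saddle point, and take $U$ inside the neighborhood given by Theorem~\ref{thm:local}. The proof of \eqref{eq:cone} uses only strong monotonicity and the strict inequalities \eqref{eq:open}, so it remains valid for $\tilde f$. A solution that reaches a critical point in $U$ can be continued as a constant. Hence $N_{U,0}(\tilde f)$ satisfies \eqref{eq:cone} and is null.

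Now let $z$ be repelling. Choose $U$ so that $H_{ii}<0$ on $U$ and, for each $j\ne i$, one of $g_j$ and $w_j$ has no zero in $U$. These conditions persist under small perturbations, so it suffices to deduce from them that $N_{U,i}(f)$ is null. Since $\varphi$ is odd, reversed solutions solve \eqref{eq:flow} for $-f$. By Lemma~\ref{lem:lip}, among solutions that stay in $U$ up to time $t\le1$, the point $x(0)$ is a $C$-Lipschitz function of $x(t)$.

Divide $[0,1]$ into $m$ equal intervals. Suppose that a solution reaches $S_i$ during $[k/m,(k+1)/m]$ without leaving $U$. Since $\dot g_i=-w_i$, and $w_i$ is uniformly continuous on $U$ and vanishes on $S_i$, we have $|g_i(x(k/m))|\le\omega_m/m$. Here $\omega_m\to0$ independently of the solution. Because $\partial_ig_i=H_{ii}\le-1/C$ on $U$, the set $U\cap\{|g_i|\le\omega_m/m\}$ has measure at most $C\omega_m/m$. By the backward Lipschitz estimate, the corresponding initial points have outer measure at most $C\omega_m/m$. Summing over $k$ bounds the measure of $N_{U,i}(f)$ by $C\omega_m$, which tends to zero. \hfill$\square$

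\section{Proof of Lemma~\ref{lem:past}}\label{app:past}
From now on, constants and error terms may depend on $n,p,q,\psi,f_0,\varepsilon,x_0$ and $\eta$. They are uniform in the random coefficients, the time and the center. We also fix $\kappa\in(0,1]$ such that all solutions from $x_0$ have speed at most $1/(4\kappa)$.

Assume $\Omega(t,\ell,c)$, and put $d=-g(x(t))^\top\dot x(t)$. By \eqref{eq:descent}, $d\ge\eta^{1+a}$. For $y\in c+[-2\ell,2\ell]^n$ and any solution from $x_0$,
\begin{align*}
|f(y)-f(x(t))+K\ell d|&\le C_1\ell+o(\ell),\\
f(x(t+2K\ell))&=f(x(t))-2K\ell d+o(\ell),
\end{align*}
where $C_1$ does not depend on $K$. Choose $K\ge1$ with $K\eta^{1+a}>C_1$. For small $\ell$ we obtain
\[
f(x(t+2K\ell))<f(y)<f(x(t)).
\]
The first claim follows because $f$ does not increase along solutions.

Changing $P_{\ell,c}$ thus leaves $f$ unchanged near the path $x|_{[0,t]}$. This path remains a solution consisting of regular points, so it remains the only solution by Lemma~\ref{lem:lip}. All conditions defining the event are preserved. \hfill$\square$

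\section{Proof of Lemma~\ref{lem:sing}}\label{app:sing}
Fix a nonempty proper subset $I$ of $\{1,\dots,n\}$ with complement $J$, indices $i,i'\in I$, and a rational $\eta>0$. Put $\tilde w_i=\sum_{j\in J}H_{ij}\varphi(g_j)$, and define
\[
G=\begin{cases}(\tilde w_i,\tilde w_{i'}),&i\ne i',\\(\tilde w_i,H_{ii}),&i=i'.\end{cases}
\]
By Definition~\ref{def:types}, each singular point satisfies
\begin{equation}\label{eq:type}
g_I=0,\qquad G=0,\qquad \min_{j\in J}|g_j|\ge2\eta
\end{equation}
for one of these countably many choices. It suffices to exclude \eqref{eq:type} at $x(t^*)$. Define
\[
F_\ell=\big(\ell^{-2-\alpha}g_I,\ \ell^{-1-\alpha}G\big)\in\bR^{|I|+2}.
\]

Let $K$ be given by Lemma~\ref{lem:past}. A \emph{window} of scale $\ell$ is an interval $W=[k\kappa\ell,(k+1)\kappa\ell]$, with $k$ an integer and $t_W:=k\kappa\ell-K\ell\ge0$. We call $W$ \emph{dangerous} if $t_W<t^*$ and there are a solution $x$ from $x_0$, a time $t\in W$ and a point $z\in x(t)+\bR^I$ such that
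\begin{equation}\label{eq:danger}
\begin{gathered}
\|z-x(t)\|\le\ell^{1+2\alpha},\qquad \|F_\ell(z)\|\le\Lambda,\\
\min_{j\in J}|g_j(z)|\ge2\eta-\ell.
\end{gathered}
\end{equation}
For a power of two $\sigma\le\frac12$, the \emph{children} of $W$ are the $1/\sigma$ windows of scale $\sigma\ell$ that it contains. We will choose first $\Lambda$ and then $\sigma$ so that, for all sufficiently small $\ell$,
\begin{equation}\label{eq:branch}
\sum_{W'\text{ child of }W}\bP(W'\text{ dangerous})\le\tfrac12\bP(W\text{ dangerous}).
\end{equation}

This implies the lemma. If $t^*>0$ and $x(t^*)$ satisfies \eqref{eq:type}, then $t^*$ lies in windows of all small scales, and each of them is dangerous. By \eqref{eq:branch}, a given window of small scale has a dangerous descendant in generation $m$ with probability at most $2^{-m}$. There are only countably many windows.

We now prove \eqref{eq:branch}. No constant $C$ below depends on $\sigma$ or $\ell$, and those in Steps 1--3 do not depend on $\Lambda$, provided that $\Lambda\ell\le1$.

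\emph{Step 1: Conditioning.} If a child of $W$ is dangerous, then $t_W<t^*$, and $\hat x:=x(t_W)$ lies within $C\ell$ of the point $z$ for that child. For small $\ell$, it follows that
\begin{equation}\label{eq:base}
\|g_I(\hat x)\|\le C\ell,\qquad\min_{j\in J}|g_j(\hat x)|\ge3\eta/2.
\end{equation}
So one of the disjoint events $\Omega(t_W,\ell,c)$ occurs. Fix $c$, and condition on all polynomials except $P=P_{\ell,c}$. By Lemma~\ref{lem:past}, this determines whether $\Omega(t_W,\ell,c)$ occurs and, if it does, determines $\hat x$ and $g(\hat x)$.

We need only consider the case in which it occurs and some child is dangerous for some value $P'$ of $P$. We show that $W$ is then dangerous for \emph{every} $P$, and that the conditional expected number of dangerous children is at most $\frac12$. Integrating and summing over $c$ gives \eqref{eq:branch}.

\emph{Step 2: Predicting the trajectory.} A bar denotes a quantity computed with $P=0$. Let $\gamma$ solve
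\[
\dot\gamma_I=0,\qquad\dot\gamma_J=-\varphi(\bar g_J(\gamma)),\qquad\gamma(t_W)=\hat x.
\]
Between $t_W$ and the end of $W$, this curve and all solutions, for all $P$, stay within $C\ell$ of $\hat x$. In that ball, \eqref{eq:base} gives $\|g_I\|\le C\ell$ and $|g_j|\ge\eta$ for $j\in J$. Hence $\|\dot x_I\|\le C\ell^a$ and
\[
\|\dot x_J-\dot\gamma_J\|\le C\big(\|x-\gamma\|+\ell^{2+\alpha}\big).
\]
Since $a=3\alpha$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:predict}
\|x_I-\gamma_I\|\le C\ell^{1+3\alpha},\qquad\|x_J-\gamma_J\|\le C\ell^{2+3\alpha}.
\end{equation}
These estimates do not require uniqueness after time $t_W$.

\emph{Step 3: Expanding $F_\ell$.} Let $t\in W$, and let $z=\gamma(t)+y+e$ with $y\in\bR^I$, $\|y\|\le2\ell^{1+2\alpha}$ and $\|e\|\le C\ell^{2+3\alpha}$. We have $z=\hat x+(t-t_W)\dot x(t_W)+o(\ell)$. By the choice of $\kappa$, this gives $\|z-c\|_\infty\le3\ell/4+o(\ell)$, so $\psi=1$ near $(z-c)/\ell$. We claim that
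\begin{equation}\label{eq:expand}
F_\ell(z)=\bar F_\ell(\gamma(t))+My+L_tP+O(\ell^\alpha).
\end{equation}
Here $M$ is the derivative of $\bar F_\ell$ at $\hat x$ restricted to $\bR^I$, and $L_t$ is linear. The components of $L_tP$ corresponding to $g_I$, $\tilde w_i$ and $H_{ii}$ are, respectively,
\[
\varepsilon\nabla_IP\Big(\frac{\gamma(t)-c}\ell\Big),\quad
\varepsilon\sum_{j\in J}\varphi(g_j(\hat x))\,\partial_{ij}P,\quad
\varepsilon\,\partial_{ii}P,
\]
and likewise for $\tilde w_{i'}$.

To check the claim, note that $\bar g_I$ is bounded in $C^{2,\alpha}$ and $\bar G$ in $C^{1,\alpha}$ on the ball under consideration. Replacing $\bar F_\ell(z)$ by $\bar F_\ell(\gamma(t))+My$ therefore causes errors of at most
\[
C\ell^{-2-\alpha}(\ell\|y\|+\|e\|)\quad\text{and}\quad C\ell^{-1-\alpha}(\ell^\alpha\|y\|+\|e\|)
\]
in the two blocks. Both are $O(\ell^\alpha)$. Differentiating \eqref{eq:random} gives $F_\ell(z)-\bar F_\ell(z)=L_tP+O(\|z-\gamma(t)\|/\ell)+O(\ell)$, and \eqref{eq:expand} follows.

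We have $\|L_tP\|\le C_2$ for a constant $C_2$, and $\|L_t-L_{t'}\|\le C|t-t'|/\ell$. Moreover, $L_t$ has a right inverse of norm at most $C$. To construct it, fix $j\in J$ and recall that $|\varphi(g_j(\hat x))|\ge\eta^a$. Prescribe the last two components using the coefficient of $u_iu_j$ in $P(u)$, together with that of $u_{i'}u_j$ or $u_i^2$. Then prescribe the first $|I|$ components using the linear coefficients. We set $\Lambda=4C_2+2$.

\emph{Step 4: The window $W$ is dangerous for every $P$.} Let $t$ and $z'$ satisfy \eqref{eq:danger} for a child of $W$ when $P=P'$. For that value of $P$ we have $\|F_\ell(z')\|\le\sigma\Lambda$. Given any $P$ and a corresponding solution $x$, define $z$ by $z_I=z'_I$ and $z_J=x_J(t)$. By \eqref{eq:predict},
\[
\|z-x(t)\|\le(\sigma\ell)^{1+2\alpha}+C\ell^{1+3\alpha}\le\ell^{1+2\alpha}.
\]
Also $\|z-z'\|=O(\ell^2)$, so $|g_j(z)|\ge2\eta-\sigma\ell-O(\ell^2)\ge2\eta-\ell$ for $j\in J$. Finally, \eqref{eq:expand} applies to $(z,P)$ and $(z',P')$ with the same $y$, and gives
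\[
\|F_\ell(z)\|\le\sigma\Lambda+2C_2+O(\ell^\alpha)\le\Lambda.
\]
Thus \eqref{eq:danger} holds for $W$.

\emph{Step 5: Counting dangerous children.} The range of $M$ has dimension at most $|I|$. Let $\pi$ be the orthogonal projection of $\bR^{|I|+2}$ onto a two-dimensional subspace orthogonal to this range, and put $\Gamma(t)=\pi\bar F_\ell(\gamma(t))$. Neither $\pi$ nor $\Gamma$ depends on $P$. Take $\ell$ so small that $\ell^\alpha\le\sigma$. If a child $W'$ with left endpoint $t'$ is dangerous, then \eqref{eq:predict} and \eqref{eq:expand} give a time $t\in W'$ with
\begin{equation}\label{eq:tube}
\|\Gamma(t)+\pi L_{t'}P\|\le C\sigma.
\end{equation}
In particular, $\|\Gamma(t)\|\le C$.

The functions $\bar g_I\circ\gamma$ and $\bar G\circ\gamma$ are bounded in $C^{2,\alpha}$ and $C^{1,\alpha}$, respectively. Expanding them on $W$ to second and first order gives $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ is a polynomial of degree at most two, $\|\Gamma_1\|\le C$ and $\|\dot\Gamma_1\|\le C/\ell$. Every time $t$ in \eqref{eq:tube} therefore belongs to
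\[
S=\{t\in W:\|\Gamma_0(t)\|\le C\}.
\]
Since $\|\Gamma_0\|^2$ is a nonnegative polynomial of degree at most four, $S$ is a union of at most two intervals. Each coordinate of $\Gamma_0$ has at most two monotone pieces and is bounded on $S$. Hence $\Gamma|_S$ has total length at most $C$.

Let $l(W')$ be the length of $\Gamma$ on $S\cap W'$. The $C\sigma$-neighborhood of $\Gamma(S\cap W')$ has area at most $C(\sigma l(W')+\sigma^2)$. The planar random vector $\pi L_{t'}P$ has density at most $C$, because $P$ is uniform on a cube and $\pi L_{t'}$ has a bounded right inverse. By \eqref{eq:tube}, the conditional expected number of dangerous children is at most
\[
C\sum_{W'}\big(\sigma l(W')+\sigma^2\big)\le C\sigma.
\]
Choosing $\sigma$ with $C\sigma\le\frac12$ proves \eqref{eq:branch}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:kick}}\label{app:kick}
\emph{Step 1: The trajectory does not remain in the hypersurfaces.} We show that, almost surely, the times at which no component of $g(x(t))$ vanishes are dense in $(0,t^*)$.

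Suppose that some open subinterval contains no such time. Near a time in it with the fewest vanishing components, the set of vanishing components is a constant nonempty set $I$. Then, for some rational $t,\eta$, some small $\ell$ and some $c$, the following event $\mathcal E$ occurs: $\Omega(t,\ell,c)$ holds, $t+K\ell<t^*$, and
\[
\{j:g_j(x(s))=0\}=I\quad\text{for all }s\in[t,t+K\ell].
\]
There are countably many such events, so it suffices to show that $\bP(\mathcal E)=0$.

Condition on all polynomials except $P=P_{\ell,c}$. By Lemma~\ref{lem:past}, this determines $x(t)$. Fix $i\in I$, and put $R(u)=u_i-(x_i(t)-c_i)/\ell$. Suppose that $\mathcal E$ holds for both $P$ and $P+\lambda R$. The two objectives agree on the hyperplane $x_i=x_i(t)$, and so do their derivatives in the coordinates outside $I$. Both solutions keep $x_I$ constant. Their other coordinates thus solve the same equation, which is locally Lipschitz along them, so the solutions coincide.

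The cutoff equals one near $x(t+K\ell)$, so the two values of $g_i$ there differ by $\varepsilon\ell^{2+\alpha}\lambda$. Both vanish, and hence $\lambda=0$. Thus $\mathcal E$ meets every line in the direction $R$ at most once, and Fubini's theorem gives $\bP(\mathcal E)=0$.

\emph{Step 2: Reduction to a fixed null set.} Suppose that the conclusion of Step 1 holds, that $0<t^*<\infty$, and that $x(t^*)$ is repelling or a non-degenerate saddle point. Take $U$ and $i$ from Lemma~\ref{lem:null}. There are rational $t,\eta>0$ such that $t^*-1<t<t^*$, $x([t,t^*])\subset U$ and
\begin{equation}\label{eq:chamber}
\min_j|g_j(x(t))|\ge\eta.
\end{equation}
For small $\ell$, we have $t+3K\ell<t^*$, and $\Omega(t,\ell,c)$ occurs for some $c$. Let $\bar f$ be obtained by setting $P=P_{\ell,c}$ to zero. Since $\|f-\bar f\|_{C^3}=O(\ell^\alpha)$, the set $N=N_{U,i}(\bar f)$ is null for small $\ell$. By Lemma~\ref{lem:past}, $f=\bar f$ near the path from time $t+2K\ell$ onward. Therefore
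\begin{equation}\label{eq:inN}
x(s)\in N\quad\text{for all }s\in[t+2K\ell,t+3K\ell].
\end{equation}

The parameters $(U,i,t,\eta,\ell,c)$ range over a countable set. Fix them, with $\ell$ small, and condition on all polynomials except $P$. This determines $N$, the event $\Omega(t,\ell,c)$ and, on that event, the validity of \eqref{eq:chamber}. It remains to show that, if both hold and $N$ is null, then \eqref{eq:inN} holds only for a null set of $P$.

\emph{Step 3: The perturbation moves the trajectory in all transverse directions.} By \eqref{eq:chamber}, for every $P$ the solution stays in the region $\min_j|g_j|\ge\eta/2$ during $[t,t+3K\ell]$. Hence $X(P,s)=x(s)$ is a $C^1$ map. Put
\[
v=\dot x(t),\qquad u_0=\frac{x(t)+K\ell v-c}\ell,
\]
and let $D(s)=\diag(\varphi'(g_j(x(s))))$. Then $D(s)=D(t)+O(\ell)$ and $\partial_sX=v+O(\ell)$. With $r=(s-t)/\ell-K$, we also have $(x(s)-c)/\ell=u_0+rv+O(\ell)$.

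For a unit vector $e\perp v$, vary $P$ in the direction $R(u)=e^\top(u-u_0)$. The derivative $\xi$ of $X$ in this direction satisfies $\xi(t)=0$ and
\[
\dot\xi=-D(s)\Big(H\xi+\varepsilon\ell^{2+\alpha}\nabla(\psi R)\Big(\frac{x(s)-c}\ell\Big)\Big).
\]
On the line $u_0+\bR v$ we have $R=0$, and so $\nabla(\psi R)=\psi e$. For $s\in[t+2K\ell,t+3K\ell]$, integration gives
\[
\xi(s)=-\varepsilon\ell^{3+\alpha}\big(\beta D(t)e+O(\ell)\big),
\]
where $\beta=\int_{-K}^r\psi(u_0+r'v)\,dr'\ge\kappa$.

The space $D(t)v^\perp$ and the vector $v$ span $\bR^n$. Indeed, $D(t)e=v$ with $e\perp v$ would give $e^\top D(t)e=0$, and hence $v=0$. The pair $(D(t),v)$ ranges over a fixed compact set of positive definite matrices and nonzero vectors, so the span survives the errors $O(\ell)$. Thus $X$ is a submersion for small $\ell$, and $X^{-1}(N)$ is null. By Fubini's theorem, \eqref{eq:inN} holds only for a null set of $P$. \hfill$\square$

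\end{document}
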